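\documentclass[12pt,reqno]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\baselineskip=15pt

\title{An inequality for the whole spectrum of a positive matrix and the optimal rate in a reverse Hadamard inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $0<\ell<m$. We prove that the eigenvalues of an $n\times n$ matrix with entries in $[\ell,m]$ and Perron root $\lambda_1=\rho$ satisfy the sharp inequality
\[
\sum_{j=2}^n\varphi\left(\frac{m}{m-\ell}\,\frac{|\lambda_j|}{\rho}\right)\le\frac m\ell,
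\]
where $\varphi(s)=4s^2$ for $s\le\frac12$ and $\varphi(s)=s/(1-s)$ for $s\ge\frac12$. Hopf's inequality is the same bound for a single term of the sum. We deduce that the infimum of $\det J/\prod_iJ_{ii}$, over positive diagonally dominant matrices $J$ of all orders $n\ge3$ with off-diagonal entries in $[\ell,m]$, equals $e^{-\gamma m/\ell}$ up to an absolute constant factor. Here $\gamma=0.1487\ldots$ is explicit. Neither result requires symmetry.
\end{abstract}

{\small\noindent AMS subject classification 2020: 15A42, 15A45, 15B48.}

\section{Introduction}

A real matrix $J$ of order $n$ is called diagonally dominant when
\[
|J_{ii}|\ge\sum_{j\ne i}|J_{ij}|\qquad(1\le i\le n),
\]
and diagonally balanced when all these relations are equalities. By a positive matrix we mean one with positive entries. Settling a conjecture of Hillar, Lin and Wibisono \cite{HLW}, M.~Lin \cite{Lin} showed that a positive, diagonally balanced symmetric matrix satisfies
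\begin{equation}\label{upper}
\frac{\det J}{\prod_{i=1}^nJ_{ii}}\le2\left(1-\frac1{n-1}\right)^{n-1},
\end{equation}
and asked for a sharp lower bound depending on $n$ alone. For $n\ge4$ that bound is $0$, because $J$ can approach a matrix having the $2\times2$ all-ones matrix as a direct summand. A useful lower bound must therefore take the spread of the entries into account. Throughout, we fix $0<\ell<m$ and put
\[
\kappa=\frac m\ell,\qquad c=1-\frac1\kappa .
\]
For a positive, diagonally dominant symmetric $J$ with off-diagonal entries in $[\ell,m]$, the best lower bound known to us is
\begin{equation}\label{old}
\frac{\det J}{\prod_{i=1}^nJ_{ii}}\ge\left(1-\frac{\sqrt\kappa\,(1+\kappa)}{2(n-2)}\right)^{n-1}\longrightarrow\ \exp\left(-\frac{\sqrt\kappa\,(1+\kappa)}2\right),
\end{equation}
for $n$ large enough that the base is positive; see \cite[Theorem 1.5]{HLW} and \cite{HW}.

To find the true dependence on $\kappa$, one has to know how many eigenvalues of the normalized matrix can be small at the same time. The estimate by two traces that proves (\ref{upper}) gives nothing in this direction, as is observed in \cite{Lin}. The classical link between $\kappa$ and the spectrum is Hopf's inequality \cite{Hopf}. Let $A$ have all its entries in $[\ell,m]$, and list its eigenvalues, with algebraic multiplicity, so that $\rho=\lambda_1>|\lambda_2|\ge\cdots\ge|\lambda_n|$. Then
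\begin{equation}\label{hopf}
\frac{|\lambda_2|}\rho\le\frac{m-\ell}{m+\ell}.
\end{equation}
This improves a bound of Ostrowski \cite{Ost} and is closely tied to Birkhoff's contraction theorem \cite{Bir}. See \cite{RT} for further bounds on $|\lambda_2|$ and \cite{HH} for a recent proof.

Our main result shows that (\ref{hopf}) is one term of an inequality for the whole spectrum, in which the order $n$ does not enter the bound. Define
\[
\varphi(s)=\begin{cases}4s^2,&0\le s\le\frac12,\\[3pt] \dfrac s{1-s},&\frac12\le s<1.\end{cases}
\]
Write $\one_r$ for the all-ones vector of length $r$, omitting the subscript when it is clear. For positive integers $N$ and $r$, let
\[
A_{N,r}=\ell\,\one\one^T+(m-\ell)\,I_{N+1}\otimes\one_r\one_r^T .
\]

\begin{theorem}\label{spec}
Let $A$ be an $n\times n$ matrix with entries in $[\ell,m]$, and let $D$ be a diagonal matrix with positive diagonal entries. Let $\lambda_1=\rho,\lambda_2,\ldots,\lambda_n$ be the eigenvalues of $DA$, listed as above. Then $|\lambda_j|<c\rho$ for $j\ge2$, and
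\begin{equation}\label{main}
\sum_{j=2}^n\varphi\left(\frac{|\lambda_j|}{c\rho}\right)\le\kappa .
\end{equation}
Equality holds for $D=I$ and $A=A_{N,r}$ whenever $N\le\kappa$.
\end{theorem}

Discarding every term of (\ref{main}) but the first gives exactly (\ref{hopf}). Keeping all of them reduces a large family of extremal problems to one real variable. For real $N>0$ put
\[
s_N=\frac{m-\ell}{m+N\ell}.
\]

\begin{corollary}\label{sums}
Let $f:[0,1)\to[0,\infty)$ be continuous, with $f(s)/s^2$ nondecreasing on $(0,1)$. In the setting of Theorem \ref{spec},
\[
\sum_{j=2}^nf\left(\frac{|\lambda_j|}\rho\right)\le\max_{N\in[1,\kappa]}Nf(s_N).
\]
If the maximum occurs at an integer $N$, then $A_{N,r}$ attains the bound.
\end{corollary}

We now return to determinants. Let
\[
\gamma=\max_{0<s<1}\frac{1-s}{2s}\log\frac1{1-s^2}=0.1487\ldots .
\]

\begin{theorem}\label{det}
Let $n\ge3$, and let $J$ be an $n\times n$ positive diagonally dominant matrix with $\ell\le J_{ij}\le m$ for $i\ne j$. Then
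\begin{equation}\label{low1}
\frac{\det J}{\prod_{i=1}^nJ_{ii}}\ge10^{-5}\,e^{-\gamma(\kappa-1)}.
\end{equation}
If $J$ is also symmetric, then
\begin{equation}\label{low2}
\frac{\det J}{\prod_{i=1}^nJ_{ii}}\ge2\left(1-\frac1{n-1}\right)^{n-1}\exp\left(-\frac{n}{n-2}\,\gamma(\kappa-1)\right).
\end{equation}
For all $\ell<m$ there are diagonally balanced symmetric matrices of arbitrarily large order that satisfy the hypotheses and have $\det J/\prod_iJ_{ii}\le2e^{-\gamma(\kappa-1)}$.
\end{theorem}

Thus the exponent of order $\kappa^{3/2}$ in (\ref{old}) can be replaced by one that is linear in $\kappa$, and the best coefficient is $\gamma$, with or without symmetry. As $\kappa\to1$, the lower bound (\ref{low2}) tends to the upper bound (\ref{upper}). The factor $10^{-5}$ has not been optimized.

A diagonally balanced matrix with positive diagonal and negative off-diagonal entries is singular. The natural substitute for its determinant ratio is
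\[
R(J)=\sum_{i=1}^n\frac{\det J(i)}{\prod_{j\ne i}J_{jj}},
\]
where $J(i)$ is obtained by deleting row and column $i$. By the matrix-tree theorem, $\det J(i)$ is the total weight of the spanning trees directed towards $i$. The rate in this case is
\[
\gamma_-=\max_{0<s<1}\frac{1-s}s\left(\log\frac1{1-s}-s\right)=0.2162\ldots .
\]

\begin{theorem}\label{lap}
Let $n\ge2$, and let $J$ be an $n\times n$ diagonally balanced matrix with positive diagonal and $\ell\le-J_{ij}\le m$ for $i\ne j$. Then
\begin{equation}\label{low3}
R(J)\ge\exp\left(\frac{n-1}{n-1+\kappa}\right)\min_{N\in[1,\kappa]}\bigl((1-s_N)e^{s_N}\bigr)^N\ge e^{-\gamma_-(\kappa-1)}.
\end{equation}
For each positive integer $N$ there is a sequence of symmetric matrices of this kind along which $R(J)\to e\,((1-s_N)e^{s_N})^N$. The constant $\gamma_-$ cannot be decreased.
\end{theorem}

All proofs are in Section 2.

\section{Auxiliary results and the proofs}

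We first prove (\ref{main}) for the singular values of a rescaled matrix. Two quadratic estimates are needed. Both involve a quantity $\omega$ that depends on the scaling, and it cancels when they are combined.

The next three lemmas share the following notation. Let $A$ be an $n\times n$ matrix with entries in $[\ell,m]$, and let $p,q$ be positive probability vectors. Let $x,y$ be independent random indices with laws $p,q$. We write $\E$ for the expectation over both, $\E_x,\Var_x$ for the mean and variance over $x$ with $y$ fixed, and $\E_y,\Var_y$ for those over $y$ with $x$ fixed. Put
\[
a=A_{xy},\qquad d=d(x)=\E_ya,\qquad e=e(y)=\E_xa,\qquad\omega=\frac12\,\E\left[\frac1d+\frac1e\right].
\]
For a real function $h=h(x,y)$, put $h_1=\E_yh$, $h_2=\E_xh$ and
\[
V(h)=\frac12\,\E\bigl[d\Var_yh+e\Var_xh\bigr]=\frac12\,\E\bigl[(d+e)h^2-dh_1^2-eh_2^2\bigr].
\]

\begin{lemma}\label{first}
For every $h$,
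\[
2\,\E[ah]\le m\omega+\E[deh^2]-\ell\,V(h).
\]
\end{lemma}

\begin{proof}
The right side is continuous in $\ell$, so we may assume that all entries of $A$ exceed $\ell$. Let $P=d(d-\ell)$ and $Q=e(e-\ell)$. The arithmetic-geometric mean inequality gives, pointwise,
\begin{align*}
2(a-\ell)h&\le\frac{(a-\ell)^2}{\sqrt{PQ}}+\sqrt{PQ}\,h^2\\
&\le\frac{(m-\ell)(a-\ell)}2\left(\frac1P+\frac1Q\right)+\frac{d(e-\ell)+e(d-\ell)}2\,h^2 .
\end{align*}
Since $\E_y[(a-\ell)/P]=1/d$ and $\E_x[(a-\ell)/Q]=1/e$, we get
\[
2\,\E[(a-\ell)h]\le(m-\ell)\omega+\E[deh^2]-\frac\ell2\,\E[(d+e)h^2].
\]
Also $2h_1\le1/d+dh_1^2$ and $2h_2\le1/e+eh_2^2$, whence
\[
2\ell\,\E h=\ell\,\E[h_1+h_2]\le\ell\omega+\frac\ell2\,\E[dh_1^2+eh_2^2].
\]
Adding the last two displays proves the lemma.
\end{proof}

\begin{lemma}\label{second}
If $\E_x[dh]=0$ for every $y$ and $\E_y[eh]=0$ for every $x$, then
\[
2\,\E[ah]\le1-\ell\omega+m\,V(h)-\E[deh^2].
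\]
\end{lemma}

\begin{proof}
From $\E[dh]=0$ and $\E_y(a-d)=0$ we have $\E[ah]=\E[(a-d)(h-h_1)]$. Expanding $\E_y[(m-a)(a-\ell)]\ge0$ gives the Bhatia--Davis inequality \cite{BD}, namely $\Var_ya\le(d-\ell)(m-d)$. Hence, for every $x$,
\begin{align*}
2\,\E_y[(a-d)(h-h_1)]&\le2\sqrt{(d-\ell)(m-d)\Var_yh}\\
&\le\frac{d-\ell}d+d(m-d)\Var_yh .
\end{align*}
Take the expectation over $x$, and average the result with its analogue in which $x$ and $y$ exchange roles. This yields
\begin{equation}\label{half}
2\,\E[ah]\le1-\ell\omega+m\,V(h)-\frac12\,\E\bigl[d^2\Var_yh+e^2\Var_xh\bigr].
\end{equation}

Now let $X=(d-e)h$. By the hypotheses,
\[
\E_yX=dh_1,\qquad\E_xX=-eh_2,\qquad\E X=0 .
\]
The functions $\E_yX$ and $\E_xX$ are orthogonal projections of $X$. They are orthogonal to each other, being independent with mean zero. So Bessel's inequality gives $\E[d^2h_1^2+e^2h_2^2]\le\E[(d-e)^2h^2]$, and therefore
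\[
\E\bigl[d^2\Var_yh+e^2\Var_xh\bigr]=\E\bigl[(d^2+e^2)h^2-d^2h_1^2-e^2h_2^2\bigr]\ge2\,\E[deh^2].
\]
Substituting this in (\ref{half}) completes the proof.
\end{proof}

\begin{lemma}\label{sing}
Let $\sigma_1\ge\cdots\ge\sigma_n$ be the singular values of the matrix $K$ with entries
\[
K_{xy}=\sqrt{\frac{p_x}{d(x)}}\;A_{xy}\,\sqrt{\frac{q_y}{e(y)}}.
\]
Then $\sigma_1=1$, $\sigma_j<c$ for $j\ge2$, and $\sum_{j=2}^n\varphi(\sigma_j/c)\le\kappa$.
\end{lemma}

\begin{proof}
With products and roots of vectors taken entrywise, $K\sqrt{qe}=\sqrt{pd}$ and $K^T\sqrt{pd}=\sqrt{qe}$. Perron's theorem, applied to $K^TK$, shows that $\sigma_1=1$. Write the left and right singular vectors of $K$ as $\sqrt{pd}\,u_j$ and $\sqrt{qe}\,v_j$, where $u_j=u_j(x)$ and $v_j=v_j(y)$ are real. Then $u_1$ and $v_1$ are constant, and
\[
\E[du_iu_j]=\E[ev_iv_j]=\delta_{ij},\qquad\E[au_jv_j]=\sigma_j .
\]
In particular, $\E[du_j]=\E[ev_j]=0$ for $j\ge2$. Put
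\[
\nu_j=\tfrac12(\Var u_j+\Var v_j),\qquad\theta_j=1-\ell\nu_j .
\]
Thus $\nu_1=0$ and $m\nu_j-1=\kappa(c-\theta_j)$. As $u_j$ and $v_j$ are independent,
\[
2(1-\sigma_j)=\E[a(u_j-v_j)^2]\ge\ell\,\E[(u_j-v_j)^2]\ge2\ell\nu_j ,
\]
so $\theta_j\ge\sigma_j$.

For $h=\sum_jr_ju_jv_j$ with real $r_j$, the orthogonality relations give
\[
\E[ah]=\sum_jr_j\sigma_j,\qquad\E[deh^2]=\sum_jr_j^2,\qquad V(h)=\sum_jr_j^2\nu_j .
\]
Apply Lemma \ref{first} with $r_1=1$. Then apply Lemma \ref{second} with $r_1=0$, in which case its hypotheses hold, and multiply by $\kappa$. For all real $r_2,\ldots,r_n$ we obtain
\begin{align}
\sum_{j\ge2}\bigl(2r_j\sigma_j-r_j^2\theta_j\bigr)&\le m\omega-1,\label{q1}\\
\sum_{j\ge2}\bigl(2\kappa r_j\sigma_j-\kappa^2r_j^2(c-\theta_j)\bigr)&\le\kappa-m\omega.\label{q2}
\end{align}

Let $T=\{j\ge2:\sigma_j>0\}$. For $j\in T$ we must have $\theta_j<c$, since otherwise the left side of (\ref{q2}) would be unbounded above. Hence $0<\sigma_j\le\theta_j<c$ for $j\in T$. Maximizing separately in (\ref{q1}) and (\ref{q2}) gives
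\[
\sum_{j\in T}\frac{\sigma_j^2}{\theta_j}\le m\omega-1,\qquad\sum_{j\in T}\frac{\sigma_j^2}{c-\theta_j}\le\kappa-m\omega .
\]
Add these and divide by $c$. Since $\kappa-1=c\kappa$, we find
\[
\sum_{j\in T}\frac{\sigma_j^2}{\theta_j(c-\theta_j)}\le\kappa .
\]
Finally,
\[
\varphi(s)=\min_{s\le z<1}\frac{s^2}{z(1-z)}\qquad(0<s<1).
\]
Taking $s=\sigma_j/c$ and $z=\theta_j/c$ shows that the $j$th term of the last sum is at least $\varphi(\sigma_j/c)$.
\end{proof}

The passage to eigenvalues uses a classical result of Weyl.

\begin{lemma}[\cite{Weyl}; see also {\cite[Section II.3]{Bha}}]\label{weyl}
Let a square matrix have singular values $b_1\ge b_2\ge\cdots$ and eigenvalues of moduli $a_1\ge a_2\ge\cdots$. Then $a_1\cdots a_k\le b_1\cdots b_k$ for all $k$. Moreover, whenever two nonincreasing nonnegative sequences of the same finite length satisfy these inequalities, $\sum_jf(a_j)\le\sum_jf(b_j)$ for every continuous nondecreasing $f$ on $[0,b_1]$ such that $z\mapsto f(\exp z)$ is convex.
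\end{lemma}

\begin{proof}[Proof of Theorem \ref{spec}]
The positive matrices $DA$ and $DA^T$ have the same spectrum. Choose positive probability vectors $p,q$ with $DAq=\rho q$ and $DA^Tp=\rho p$. Then $d(x)=\rho q_x/D_{xx}$ and $e(y)=\rho p_y/D_{yy}$, so the matrix of Lemma \ref{sing} is
\[
K=\rho^{-1}S(DA)S^{-1},\qquad S=\diag\left(\sqrt{\frac{p_x}{q_xD_{xx}}}\right).
\]
Its eigenvalues are the numbers $\lambda_j/\rho$. Since $\lambda_1/\rho=\sigma_1=1$, Lemma \ref{weyl} gives
\[
\prod_{j=2}^k\frac{|\lambda_j|}{c\rho}\le\prod_{j=2}^k\frac{\sigma_j}c\qquad(2\le k\le n).
\]
In particular $|\lambda_2|\le\sigma_2\rho<c\rho$. The function $\varphi$ is increasing. The function $\varphi(\exp z)$ is convex, because it is convex on each of its two pieces and both formulas for $\varphi$ have value $1$ and derivative $4$ at $\frac12$. Now (\ref{main}) follows from the second part of Lemma \ref{weyl} and Lemma \ref{sing}.

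The nonzero eigenvalues of $A_{N,r}$ are $\rho=r(m+N\ell)$, once, and $r(m-\ell)=s_N\rho$, with multiplicity $N$. For real $N\in[1,\kappa]$ we have $s_N/c=\kappa/(\kappa+N)\ge\frac12$, and so
\begin{equation}\label{value}
\varphi(s_N/c)=\kappa/N .
\end{equation}
This proves the assertion about equality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{sums}]
Let $C$ be the maximum. We claim that $f(s)\le C\varphi(s/c)/\kappa$ for $0\le s\le s_1$. For $s=s_N$ with $1\le N\le\kappa$, this follows from (\ref{value}). For $s\le s_\kappa=c/2$, the hypothesis on $f$ gives
\[
f(s)\le(2s/c)^2f(s_\kappa)\le\varphi(s/c)\,C/\kappa .
\]
By (\ref{main}) and (\ref{value}), $|\lambda_j|/\rho\le s_1$ for $j\ge2$. Summing the claim over these points and using (\ref{main}) gives the bound. For $A_{N,r}$ the sum equals $Nf(s_N)$.
\end{proof}

For Theorem \ref{det} we need a form of (\ref{main}) that allows zero entries and includes the largest eigenvalue.

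\begin{lemma}\label{sub}
Let $u>0$, and let $B$ be an $n\times n$ nonnegative matrix with row sums $\beta_i<1$, such that $B_{ij}\le u(1-\beta_i)$ for all $i,j$. If $\mu_1,\ldots,\mu_n$ are the moduli of the eigenvalues of $B$, then
\[
\sum_{j=1}^n\varphi(\mu_j)\le nu .
\]
\end{lemma}

\begin{proof}
Note that $\mu_j\le\max_i\beta_i<1$. Let $C=\diag(1-\beta_i)$. For an integer $k\ge2$, define matrices of order $kn$ by
\[
A=\frac1{kn}\one\one^T+I_k\otimes C^{-1}B,\qquad D=I_k\otimes C .
\]
The entries of $A$ lie in $[\frac1{kn},\frac1{kn}+u]$, and $DA$ is stochastic. The subspace $\one_k^\perp\otimes\mathbb C^n$ is invariant under $DA$, which acts there as $I\otimes B$. Hence the eigenvalues of $DA$ other than $1$ include $k-1$ copies of the spectrum of $B$. Since $\varphi$ is increasing, Theorem \ref{spec}, with $1+knu$ in place of $\kappa$, gives
\[
(k-1)\sum_{j=1}^n\varphi(\mu_j)\le1+knu .
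\]
Divide by $k$ and let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{det}]
Scale $J$ so that $\ell=1$, and put $t=\kappa-1$ and $u=t/(n-2)$. Write
\[
M=J-\one\one^T=\diag(J_{ii}-1)\,(I_n+B),\qquad\eta_i=\frac{n-2}{J_{ii}-1}.
\]
Then $B$ is nonnegative with zero diagonal. Its row sums $\beta_i$ and its entries satisfy
\begin{equation}\label{rows}
\beta_i\le1-\eta_i<1,\qquad B_{ij}\le u\eta_i\le u(1-\beta_i).
\end{equation}
In particular $M$ is invertible, and
\begin{equation}\label{factor}
\frac{\det J}{\prod_iJ_{ii}}=F\,\det(I_n+B)\prod_{i=1}^n\left(1-\frac1{J_{ii}}\right),\qquad F=1+\one^TM^{-1}\one .
\end{equation}

\smallskip\noindent{\it The factor $\det(I_n+B)$.}
Let $\mu_j$ be the moduli of the eigenvalues of $B$, and let $L=-\frac12\sum_j\log(1-\mu_j^2)$. The odd powers of $B$ have nonnegative trace, so
\begin{equation}\label{series}
\det(I_n+B)=\exp\sum_{k\ge1}\frac{(-1)^{k+1}}k\tr B^k\ge\exp\Bigl(-\sum_{k\ge1}\frac{\tr B^{2k}}{2k}\Bigr)\ge e^{-L}.
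\end{equation}
For $0\le s<1$ we have
\[
-\tfrac12\log(1-s^2)\le\gamma\,\varphi(s),\qquad\frac{s^2}{1-s^2}\le\frac{\varphi(s)}2 .
\]
For $s\ge\frac12$, the first is the definition of $\gamma$ and the second is immediate. Both extend to $s<\frac12$ because their left sides, divided by $s^2$, are increasing. By (\ref{rows}), Lemma \ref{sub} applies, and it gives the first two of the bounds
\begin{equation}\label{three}
L\le\gamma nu,\qquad\sum_j\frac{\mu_j^2}{1-\mu_j^2}\le\frac{nu}2,\qquad L\le\frac n2\log\left(1+\frac u2\right).
\end{equation}
The third follows from the second by concavity of the logarithm.

\smallskip\noindent{\it The symmetric case.}
Let $w_i=J_{ii}-(n-1)\ge0$. The matrix $M$ is positive definite. The symmetric matrix $\diag(n-2+2w_i)-M$ is diagonally dominant with nonnegative diagonal, hence positive semidefinite. Put $\xi_i=w_i/J_{ii}$ and $\xi=\sum_i\xi_i$. Inversion reverses the semidefinite order, and $z\mapsto(1-z)/(n-2+nz)$ is convex on $[0,1]$, so
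\[
F\ge1+\sum_i\frac1{n-2+2w_i}=1+\sum_i\frac{1-\xi_i}{n-2+n\xi_i}\ge\frac{2(n-1)}{n-2+\xi}.
\]
Moreover,
\[
\prod_i\left(1-\frac1{J_{ii}}\right)=\prod_i\frac{n-2+\xi_i}{n-1}\ge\frac{(n-2)^{n-1}(n-2+\xi)}{(n-1)^n}.
\]
The product of these two lower bounds is $2(1-\frac1{n-1})^{n-1}$. Together with (\ref{factor}), (\ref{series}) and $L\le\gamma nu$, this proves (\ref{low2}).

\smallskip\noindent{\it The general case.}
Taking $s=\frac35$ in the definition of $\gamma$ shows that $\gamma>0.14$. We first check that
\begin{equation}\label{free}
L\le\gamma t+\log16 .
\end{equation}
If $u\le30$, write $L=\frac{n-2}nL+\frac2nL$, and apply the first and third bounds of (\ref{three}) to the two terms respectively. If $u>30$, then $\log(1+u/2)\le u(\log16)/30$. As $nu\le3t$, the third bound gives $L\le t(\log16)/20<0.14\,t$.

Next we estimate $F$. The vector $z=(n-2)M^{-1}\one$ satisfies $(I_n+B)z=\eta$. Looking at a coordinate where $|z_i|$ is largest and using (\ref{rows}), we see that $|z_i|\le1$ for all $i$. Let $z_k$ be the largest coordinate of $z$. It is positive, since $\eta$ is positive and $B$ is nonnegative. Also $z_i\ge-\beta_iz_k$ for all $i$. With
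\[
G=\frac1{n-2}\sum_{i\ne k}(1-\beta_i),
\]
it follows that
\[
F=1+\frac1{n-2}\sum_iz_i\ge1-z_k+z_kG\ge\min\{1,G\}.
\]
Since $\prod_i(1-1/J_{ii})\ge(1-\frac1{n-1})^n\ge\frac18$, we obtain
\begin{equation}\label{general}
\frac{\det J}{\prod_iJ_{ii}}\ge\frac18\min\{1,G\}\,e^{-L}.
\end{equation}
If $G\ge\frac1{200}$, then (\ref{low1}) follows from (\ref{free}), because $8\cdot200\cdot16<10^5$.

Suppose that $G<\frac1{200}$. By (\ref{rows}), $\beta_i\le(n-1)u(1-\beta_i)\le2t(1-\beta_i)$. Hence $G\ge1/(1+2t)$, and so $t>99$. Schur's inequality and (\ref{rows}) give
\[
\sum_j\mu_j^2\le\sum_{i,j}B_{ij}^2\le1+u\sum_{i\ne k}(1-\beta_i)=1+tG\le\frac t{60}.
\]
Use $-\log(1-s^2)\le s^2/\sqrt{1-s^2}$, the Cauchy--Schwarz inequality and (\ref{three}) to get
\[
L\le\frac12\Bigl(\sum_j\mu_j^2\Bigr)^{1/2}\Bigl(\sum_j\frac{\mu_j^2}{1-\mu_j^2}\Bigr)^{1/2}\le\frac12\left(\frac t{60}\cdot\frac{3t}2\right)^{1/2}<0.08\,t .
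\]
For $t>99$ we have $1+2t\le e^{0.06t}$. Thus the right side of (\ref{general}) is at least $\frac18e^{-0.14t}$, and (\ref{low1}) holds in this case too.

\smallskip\noindent{\it Sharpness.}
Let $H$ be the adjacency matrix of $k$ disjoint copies of the complete bipartite graph $K_{r,r}$. Put $n=2kr$, $\delta=n-1+tr$ and
\[
J=(\delta-1)I_n+\one\one^T+tH .
\]
This matrix is symmetric and diagonally balanced, with diagonal entries $\delta$ and off-diagonal entries in $\{1,\kappa\}$. Its eigenvalues are $2\delta$, $\delta-1+tr$, $\delta-1-tr$ and $\delta-1$, with multiplicities $1$, $k-1$, $k$ and $n-2k$. Hence, with $s=t/(2k+t)$,
\[
\lim_{r\to\infty}\frac{\det J}{\delta^n}=\frac{2e^{s-1}}{1+s}\,(1-s^2)^k\le(1-s^2)^k .
\]
Regard $g(k)=-k\log(1-s^2)$ as a function of a real variable $k>0$. Since $k=t(1-s)/(2s)$, its maximum is $\gamma t$, attained at some $k_0>0$. Furthermore,
\[
g'(k)=-\log(1-s^2)-\frac{2s^2}{1+s}\ge-\frac{s^2(1-s)}{1+s}\ge-\frac14 .
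\]
For $k=\lceil k_0\rceil$ the limit is therefore at most $e^{1/4-\gamma t}<2e^{-\gamma t}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lap}]
Let $C=\diag(J_{ii}+m)$. The matrix $A=C-J$ has entries in $[\ell,m]$, and $P=C^{-1}A$ is stochastic. Let $1,\lambda_2,\ldots,\lambda_n$ be the eigenvalues of $P$. The principal minors of order $n-1$ of $I_n-P=C^{-1}J$ are nonnegative by diagonal dominance, and their sum is $\prod_{j\ge2}(1-\lambda_j)$. Also
\[
\frac{J_{jj}}{J_{jj}+m}=1-P_{jj}\le e^{-P_{jj}},\qquad P_{jj}\le\frac\kappa{n-1+\kappa}.
\]
Since $\tr P=1+\sum_{j\ge2}\lambda_j$, we conclude that
\begin{align*}
R(J)=\sum_i\frac{\det\bigl((I_n-P)(i)\bigr)}{\prod_{j\ne i}(1-P_{jj})}
&\ge\exp\left(\tr P-\frac\kappa{n-1+\kappa}\right)\prod_{j\ge2}(1-\lambda_j)\\
&=\exp\left(\frac{n-1}{n-1+\kappa}\right)\prod_{j\ge2}\bigl|(1-\lambda_j)e^{\lambda_j}\bigr| .
\end{align*}
Let $f(s)=-\log(1-s)-s=\sum_{k\ge2}s^k/k$. The series shows that $|(1-\lambda)e^\lambda|\ge e^{-f(|\lambda|)}$ for $|\lambda|<1$, and that Corollary \ref{sums} applies to $f$. This proves the first inequality in (\ref{low3}). The second follows from the identity
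\begin{equation}\label{Ns}
N+1=(\kappa-1)\,\frac{1-s_N}{s_N}.
\end{equation}

For the examples, take $J=\rho I_n-A_{N,r}$, where $n=(N+1)r$ and $\rho=r(m+N\ell)$. Then $P=A_{N,r}/\rho$, and each diagonal entry of $P$ equals $(1+Ns_N)/n$. As $r\to\infty$,
\[
R(J)=\left(1-\frac{1+Ns_N}n\right)^{-(n-1)}(1-s_N)^N\longrightarrow e\,\bigl((1-s_N)e^{s_N}\bigr)^N .
\]
Now let $\kappa\to\infty$, and choose integers $N$ so that $s_N$ tends to a point where the maximum defining $\gamma_-$ is attained. By (\ref{Ns}), the limit above is $e^{-(\gamma_-+o(1))\kappa}$. So $\gamma_-$ cannot be decreased.
\end{proof}

\begin{remark}
The matrices $A_{N,r}$ are not the only cases of equality in (\ref{main}). Let $H$ be the adjacency matrix of any $r$-regular graph on $n=(\kappa+1)r$ vertices, and let $A=\ell\,\one\one^T+(m-\ell)H$. Then $\rho=2mr$. Each of the remaining $n-1$ eigenvalues $\mu$ of $H$ contributes $\varphi(|\mu|/(2r))=\mu^2/r^2$, and the total is $(nr-r^2)/r^2=\kappa$. The $5$-cycle, with $\kappa=\frac32$, thus shows that (\ref{main}) becomes false if $\varphi(s)$ is replaced by $s/(1-s)$ on all of $[0,1)$.
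\end{remark}

\begin{remark}
Symmetry plays no role in the rate of the lower bound, but it is essential in (\ref{upper}). In the sharpness part of the proof of Theorem \ref{det}, replace each $K_{r,r}$ by a directed triangle whose vertices are blown up to sets of size $r$, so that $n=3kr$. With $s=t/(3k+t)$, the same computation gives the limit $2e^{s-1}(1+s^3)^k/(1+s)$. This grows exponentially in $\kappa$ when $k$ is proportional to $\kappa$. We do not know the optimal rate of growth.
\end{remark}

\end{document}
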